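# Optimization of light structures: the rate in the vanishing mass conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouchitté's vanishing mass conjecture, now a theorem of Gennaioli and Rindler, says that the distribution of the stresses carried by a set of vanishing volume approaches a mixture of probability measures with singular barycenters. We estimate the worst-case distance to such mixtures, for periodic stresses of bounded mean square on a set of volume fraction $\theta$. For one load case in dimension 2 or 3, it lies between two positive powers of $\theta$. The underlying inequality has an exponent independent of the convex energy. In the same dimensions it gives a higher integrability exponent, independent of the cone, for stresses valued in a pointed closed convex cone without nonzero singular matrices. The power law does not hold in general: for two load cases in dimension 3, or one in dimension at least 7, the distance lies between two negative powers of $\log(1/\theta)$.

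## 1. Introduction

A body made of very little material has to work as an assembly of bars and membranes, in which the stress tensor is singular. This principle lies behind Michell's theory of trusses [12]. Bouchitté [8] made it precise. He predicted that, as the volume tends to zero, the elastic potential $j$ is replaced by an integrand $\bar j$ in which only singular stresses are admitted, whether or not $j$ is quadratic. In the form suggested by Seppecher, his *vanishing mass conjecture* states that the limit distribution of the stress is a mixture of probability measures with singular barycenters.

The limit design problem for quadratic energies was justified in [7] and [3]. Gennaioli and Rindler [11] proved the conjecture, in an $L^1$ formulation, for every first order differential constraint. Their theorem contains the structure theorem of [10]. It also implies that fields valued in a pointed closed convex cone which avoids the wave cone have higher integrability, with an exponent depending on the cone. Earlier results of this type concerned positive tensors [14] and narrow cones [5]. A converse to the conjecture for nonsymmetric fields is given in [6], and the full $\Gamma$-limit for convex costs in [4].

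A real structure has positive volume, so one would like to know the error in these limit theorems. For quadratic $j$, the Hashin–Shtrikman bounds give a relative error of the order of the volume fraction $\theta$ (see [2]). They rest on Plancherel's formula and do not cover general convex energies or yield criteria. To our knowledge no power rate was known in that generality.

We show that the answer depends on the dimension and on the number of load cases. For one load case in dimension 2 or 3, the error is at most a fixed power of $\theta$. For two load cases in dimension 3, or one in dimension at least 7, it can be as large as a negative power of $\log(1/\theta)$. So the conjecture holds for all first order systems, but no argument valid for all of them can give a power rate.

The proof of the power rate averages the stress against a weight, which we modify step by step. Each step uses up a fixed factor of the volume fraction and pushes the average towards the boundary of a convex set of invertible matrices. The main point is to make the steps of fixed length in the affine geometry of that set, however thin it is. This requires an algebraic theorem on convex families of Lorentzian forms, and it is the only place where the dimension matters.

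Several tools are borrowed. Barrier functions and their duality with Seppecher's mixtures come from [11]. Lemma 4.1 is a variant of a theorem of Nguyen Xuan Uy [15]. Our potential is built on the universal barrier of [13]. The slow examples use the $L^4$ estimate for a parabola, which goes back to [17], an iteration in the spirit of [16], and a concentration argument modeled on [1].

Section 2 states the results and derives their consequences. Section 3 contains the algebraic theorem, Section 4 the upper bounds on the error, and Section 5 the examples.

## 2. Setting of the problem and the two rates

**Notations.** Let $n\ge2$ and let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, with its Euclidean norm. We write $\xi[x]=\xi x\cdot x$, and $a\odot b$ is the symmetrized tensor product. A structure subjected to $m$ load cases carries a stress with values in $V=\mathbb S^m$. The divergence and the product $\xi\zeta$ are taken componentwise. The wave cone is
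$$\Lambda=\{\xi\in V:\ \xi\zeta=0\ \text{ for some }\zeta\in\mathbb R^n\setminus\{0\}\}.$$
For $m=1$ it is the set of singular matrices. We set $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The volume of the unit ball of $\mathbb R^n$ is $\omega_n$, and $\|\operatorname{div}\sigma\|$ denotes total variation. Unless stated otherwise, constants are positive and depend only on $n$ and $m$.

**The error in the conjecture.** Let $\mathcal S$ be the set of probability measures on $V$, with finite first moment, of the form $\int\lambda_\xi\,\nu_0(d\xi)$. Here $\nu_0$ is a probability on $\Lambda$ and $\lambda_\xi$ is a probability with barycenter $\xi$. We measure distances in the Monge–Kantorovich metric $W_1$ and define
$$\Delta_{n,m}(\theta)=\sup\ \operatorname{dist}(\nu_{\sigma,A},\mathcal S).\tag{2.1}$$
The supremum runs over Borel sets $A\subset\mathbb T^n$ with $|A|=\theta$ and divergence free fields $\sigma:\mathbb T^n\to V$ which vanish outside $A$ and satisfy $\int|\sigma|^2\le\theta$. The measure $\nu_{\sigma,A}$ is the law of $\sigma$ under the uniform probability on $A$. The periodic form of the conjecture is that $\Delta_{n,1}(\theta)\to0$.

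A *barrier* is a convex, positively 1-homogeneous function $G:V\to\mathbb R$ with $G\ge0$ on $\Lambda$.

**Lemma 2.1.** *If $\nu$ is a probability with finite first moment, then $\operatorname{dist}(\nu,\mathcal S)$ is the supremum of $-\int G\,d\nu$ over all 1-Lipschitz barriers.*

*Proof.* By Jensen's inequality, barriers have nonnegative integral against every element of $\mathcal S$. This gives one inequality.

Since $\mathcal S$ is convex, the Hahn–Banach theorem for the Kantorovich norm gives a 1-Lipschitz $h$ with $\int h\,d\nu'\ge0$ for all $\nu'\in\mathcal S$ and $\int h\,d\nu\le-\operatorname{dist}(\nu,\mathcal S)$. The convex envelope $h^{**}$ is then nonnegative on $\Lambda$, finite and 1-Lipschitz. Hence $G(\xi)=\inf_{t>0}h^{**}(t\xi)/t$ is a 1-Lipschitz barrier below $h$. ∎

Our main result is the following.

**Theorem 2.2.** *There is $\alpha\in(0,1)$ such that, for all sufficiently small $\theta$:*

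*i) if $n\in\{2,3\}$, then*
$$c\,\theta^{1/n}\le\Delta_{n,1}(\theta)\le C\,\theta^{\alpha/n};$$

*ii) if $n=3$ and $m\ge2$, or if $n\ge7$ and $m\ge1$, then*
$$c\,\big(\log(1/\theta)\big)^{-100}\le\Delta_{n,m}(\theta)\le C\,\big(\log(1/\theta)\big)^{-1/2}.$$

The upper bounds come from an inequality which needs no periodicity and allows loads.

**Theorem 2.3.** *Let $G$ be a 1-Lipschitz barrier, let $A\subset\mathbb R^n$ be a Borel set of finite measure, and let $\sigma\in L^1(\mathbb R^n;V)$ have a finite measure as divergence. Set*
$$\delta=-\int_AG(\sigma)-\int_{\mathbb R^n\setminus A}G(\sigma)_+,\qquad s=|A|^{1/n}\,\|\operatorname{div}\sigma\|.$$

*i) If $m=1$ and $n\in\{2,3\}$, then, with absolute constants $C$ and $\alpha\in(0,1)$,*
$$\delta\le C\,\|\sigma\|_{L^1}^{1-\alpha}\,s^\alpha.\tag{2.2}$$

*ii) For all $n$ and $m$, if $\|\sigma\|_{L^1}=1$ and $\delta>0$, then $s\ge\exp(-C/\delta^2)$.*

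To deduce the upper bounds in Theorem 2.2, take a Lipschitz $\chi\ge0$ supported in $[-1,1]^n$ whose integer translates sum to 1. If $\sigma$ is admissible in (2.1), then $\chi\sigma$ vanishes outside a set of measure $2^n\theta$. Moreover $\int_{\mathbb R^n}G(\chi\sigma)=\int_AG(\sigma)$ and $\|\operatorname{div}(\chi\sigma)\|\le C\|\chi\sigma\|_{L^1}\le C\theta$. Theorem 2.3 and Lemma 2.1 now apply.

**Remark 2.4.** Let $j:\mathbb S\to\mathbb R$ be convex and coercive, and let
$$\bar j(z)=\sup\{z\cdot\xi-j^*(\xi):\det\xi=0\}$$
be the integrand of [8]. By Fenchel duality, the compact set $\{w:j(z+w)\le\bar j(z)\}$ contains a matrix $a\odot\zeta$ for every $\zeta\ne0$. Its support function $G$ is therefore a barrier, and $j^*(\xi)\ge z\cdot\xi-\bar j(z)+G(\xi)$. For $n\le3$ and $(\sigma,A)$ as in (2.1), we get
$$\frac1\theta\int_Aj^*(\sigma)\ \ge\ z\cdot\frac1\theta\int_A\sigma-\bar j(z)-C(j,z)\,\theta^{\alpha/n}.$$
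This is the conjectured energy inequality with a remainder whose exponent does not depend on $j$.

We turn to the design problem. Let $\Omega$ be a bounded connected Lipschitz domain, and let $F$ be a vector measure on $\overline\Omega$ which vanishes on rigid motions. There is no clamped part. Let $j$ be finite, convex, 2-homogeneous and positive away from $0$. The compliance of $\omega\subset\Omega$ is
$$c(\omega)=\inf\Big\{\int j^*(\sigma):\ \sigma=0\text{ outside }\omega,\ -\operatorname{div}\sigma=F\text{ in }\mathbb R^n\Big\}.$$
Write $\bar j=\rho^2/2$ and $I=\sup\{\langle F,u\rangle:\rho(e(u))\le1\text{ in }\Omega\}$, where $e(u)$ is the strain. The limit value of the rescaled compliance predicted in [8] is $I^2/2$.

**Corollary 2.5.** *Let $n\in\{2,3\}$. There is an absolute constant $\beta>0$ such that every measurable $\omega\subset\Omega$ of volume $\varepsilon$ satisfies*
$$\varepsilon\,c(\omega)\ge I^2/2-C(\Omega,F,j)\,\varepsilon^\beta .$$

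*Proof.* Here constants may depend on $\Omega,F,j$, and we may assume $\varepsilon$ small. Write $j^*=N^2/2$, so that $\rho(z)=\max\{z\cdot\xi:\xi\in\Lambda,\ N(\xi)\le1\}$. By the Cauchy–Schwarz inequality it suffices to show $\int N(\sigma)\ge I-C\varepsilon^\beta$ for every admissible $\sigma$. We may assume $\int N(\sigma)\le I$.

Let $\rho(e(u))\le1$. By the inequalities of Korn and Morrey, $u$ minus a rigid motion extends to $\mathbb R^n$ with bounded $C^{0,1/2}$ norm. Translate it inwards by a length $h$ in each boundary chart, mollify at scale $ch$, and glue with a fixed partition of unity. After division by $1+Ch^{1/2}$ we obtain a smooth $u_h$ with $|D^2u_h|\le Ch^{-2}$ and
$$\rho(e(u_h))\le1,\qquad |u_h-u|\le Ch^{1/2}\qquad\text{on }\overline\Omega.$$

Let $\{\chi_i\}$ be a partition of unity on $\overline\Omega$ at scale $r$, and choose $x_i\in\overline\Omega\cap\operatorname{spt}\chi_i$. Apply (2.2) to $\chi_i\sigma$ and the barrier $N(\xi)-e(u_h)(x_i)\cdot\xi$. Summing with Hölder's inequality gives
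$$\langle F,u\rangle\le\int N(\sigma)+C\big(h^{1/2}+rh^{-2}+(\varepsilon^{1/n}/r)^\alpha\big).$$
Take $r=\varepsilon^{1/(2n)}$ and $h=r^{1/3}$. ∎

**Corollary 2.6.** *Let $n\in\{2,3\}$. Let $\mathcal K\subset\mathbb S$ be a closed convex cone containing no line and no nonzero singular matrix. Every finite $\mathcal K$-valued measure on $\mathbb R^n$ whose divergence is a finite measure belongs to $L^p$ for $1\le p<n/(n-\alpha)$. This range does not depend on $\mathcal K$.*

*Proof.* Choose a linear $\ell$ with $\ell(\xi)\ge|\xi|$ on $\mathcal K$. For large $L$, the function $L\operatorname{dist}(\cdot,\mathcal K)-\ell$ is a barrier. By (2.2), all mollifications $\sigma$ of the measure satisfy $\int_A|\sigma|\le C'|A|^{\alpha/n}$ with one constant $C'$. Taking $A=\{|\sigma|>t\}$ bounds them in weak $L^{n/(n-\alpha)}$. They are also bounded in $L^1$. ∎

**Remark 2.7.** We have not optimized the exponents. We do not decide between the two rates for $n=4,5,6$, nor for several loads in the plane. Theorem 2.3 ii) is what one would expect from tracking constants in [11]. It is included to make Theorem 2.2 two-sided.

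## 3. Convex sets of invertible stresses

For $R=(R^1,\dots,R^m)$, a tuple of $n\times n$ matrices, define $S_R:V\to\mathbb S$ by
$$(S_R\xi)[x]=\sum_i\xi^ix\cdot R^ix .$$
We write $|R|$ for the operator norm of $x\mapsto(R^ix)_i$. For $\sigma$ as in Theorem 2.3 and $\psi\in W^{2,\infty}(\mathbb R^n)$,
$$\int S_R\sigma\cdot D^2\psi=-\langle\operatorname{div}\sigma,R\nabla\psi\rangle.\tag{3.1}$$
We want this scalar equation to be elliptic near a given stress $B$. Given a norm on $V$, we say that $R$ is *$M$-adapted to $B$* if $S_RB$ is positive definite and
$$\pm S_Rv\le M\|v\|\,S_RB\qquad\text{for all }v\in V.\tag{3.2}$$

In the rest of this section $m=1$, and $K\subset\mathbb S$ is a bounded open convex set of invertible matrices. At $B\in K$ we always use the norm
$$\|v\|_B=\max_{z\in K_B^\circ}|z\cdot v|,\qquad K_B^\circ=\{z:\ z\cdot(\xi-B)\le1\ \text{ for all }\xi\in K\}.$$
Thus $\|v\|_B<1$ if and only if $B\pm v\in K$. In that case
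$$K^\circ_{B+v}=\{z/(1-z\cdot v):z\in K_B^\circ\}.\tag{3.3}$$

**Theorem 3.1.** *Suppose that the elements of $K$ have at most one positive eigenvalue, or at most one negative eigenvalue. This always holds if $n\le3$. Then there is a family $\mathcal R$ of matrices with $R^2=I$ such that, for every $B\in K$:*

*i) some $R\in\mathcal R$ is $M_1$-adapted to $B$;*

*ii) if $R\in\mathcal R$ is $3M_1$-adapted to $B$, then some $R'\in\mathcal R$ is $M_1$-adapted to $B$ and satisfies $S_{R'}B\le C_1S_RB$.*

*The constants $M_1,C_1\ge1$ depend only on $n$.*

We need three lemmas. Let $E$ be a compact convex set, symmetric about $0$, of pairs $v=(\ell,q)$, where $\ell\in\mathbb R^d$ and $q$ is a quadratic form on $\mathbb R^d$. Assume that, for a positive definite form $P$,
$$|q[y]|\le P[y]+(\ell\cdot y)^2\qquad\text{for all }(\ell,q)\in E,\ y\in\mathbb R^d.\tag{3.4}$$
For $p\in\mathbb R^d$ set $v_p=q+2\,p\odot\ell$ and $w_p=P-p\otimes p$. Then (3.4) gives
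$$v_p[y]\le w_p[y]+\big((p+\ell)\cdot y\big)^2.\tag{3.5}$$

**Lemma 3.2.** *If $\operatorname{tr}P=1$, there is $p$ such that $w_p\ge0$ and $|v_p[y]|\le C_0|y|^2\operatorname{tr}w_p$ for all $v\in E$ and all $y$. Here $C_0$ depends only on $d$.*

*Proof.* Let $\hat v=(\hat\ell,\hat q)\in E$ maximize $|\ell|$, and put $L=|\hat\ell|$. If $L\le4$, take $p=0$. Otherwise rotate so that $\hat\ell=Le_1$.

We first find $p$ with
$$\pm\hat v_p\le w_p.\tag{3.6}$$
These two conditions say that $p\pm\hat\ell$ belongs to the centered ellipsoid with support function $\big(P[y]+(\hat\ell\cdot y)^2\mp\hat q[y]\big)^{1/2}$. Write $a=P[y]$, $b=(\hat\ell\cdot y)^2$ and $\kappa=\hat q[y]$. The conditions are compatible if
$$2\sqrt b\le\sqrt{a+b-\kappa}+\sqrt{a+b+\kappa}\qquad\text{for all }y\neq0.$$
When $b\le a$, this follows by squaring. When $b>a$, apply (3.4) to $\sqrt{a/b}\,\hat v$ to get $\kappa^2\le4ab$, and square again. So (3.6) has a solution. It satisfies $w_p\ge0$, hence $|p|\le1$.

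Let $v=(\ell,q)\in E$ and let $y$ be a unit vector with $|y_1|\ge1/2$. Put $t=\ell\cdot y/(Ly_1)$, so that $|t|\le2$. The element $v'=(v-t\hat v)/3$ of $E$ has $\ell'\cdot y=0$. Put $\tau=-2p\cdot y/(Ly_1)$, so that $|\tau|\le1$.

Apply (3.5) to $(\pm v'+\tau\hat v)/2\in E$. The square vanishes, and (3.6) yields $|v'_p[y]|\le3w_p[y]$. Therefore
$$|v_p[y]|\le11\,w_p[y]\le11\operatorname{tr}w_p.$$
The supremum over these vectors $y$ is a norm on quadratic forms, and the lemma follows. ∎

We now remove the trace by duality. Call $p$ *$M$-good* if $\pm v_p\le Mw_p$ for all $v\in E$.

**Lemma 3.3.** *There is an $M_0$-good point, with $M_0$ depending only on $d$.*

*Proof.* We may take $C_0$ nondecreasing in $d$. Put $M_0=dC_0$ and
$$\Theta(p)=\max\{(v_p/M_0-w_p)[y]:\ v\in E,\ P[y]=1\}.$$
This is a coercive maximum of convex functions of $p$. At a minimizer, zero is a convex combination of the gradients of finitely many active functions. So there are $v^i\in E$, vectors $y_i$ with $P[y_i]=1$, and weights $t_i>0$ of sum 1, such that
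$$\min\Theta\le\sum_it_i\,(v^i_p/M_0-w_p)[y_i]\qquad\text{for every }p.\tag{3.7}$$

Restrict all linear and quadratic forms to the span of the $y_i$. Give it the Euclidean structure in which $\sum t_i\,y_i\otimes y_i$ is the identity. The trace of a form $Q$ is then $\sum t_iQ[y_i]$. In particular $\operatorname{tr}P=1$ and $\sum t_i|y_i|^2\le d$.

Lemma 3.2 gives a linear form $p$ on this span, which we extend to $\mathbb R^d$. For this $p$, the right side of (3.7) is at most $(dC_0/M_0-1)\operatorname{tr}w_p=0$. ∎

For $x=(x_0,y)\in\mathbb R\times\mathbb R^d$ set $g_p[x]=(x_0-p\cdot y)^2+w_p[y]$.

**Lemma 3.4.** *Let $p$ be $M$-good, with $M\ge1$ and $w_p$ positive definite. There is a $(3M_0+18)$-good point $p'$ with $g_{p'}\le(2+12M^2)\,g_p$.*

*Proof.* Let $p+\pi$ be $M_0$-good. For $0\le t\le1$, denote by $v^t,w^t,g^t$ the forms associated with $p+t\pi$. Then
$$v^t=(1-t)v^0+tv^1,\qquad w^t=(1-t)w^0+tw^1+t(1-t)\,\pi\otimes\pi.$$
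Use $w^0$ as the Euclidean structure for $y$. Let $\lambda$ be the largest eigenvalue of $h=w^1+\pi\otimes\pi$. Directly from the definitions, $g^t\le(2+3t\lambda)g^0$.

Put $T=2M^2$. If $\lambda\le2T$, take $t=1$. Otherwise $\pi\neq0$ and $\lambda>4$, and we take $t=T/\lambda<1/2$. The bound on $g^t$ holds, and
$$w^t\ge\tfrac12(w^0+th).$$

Write $y=k+r\nu$, where $\pi\cdot k=0$ and $\nu$ is a unit normal to this hyperplane. On the hyperplane, $v^0=v^1$ and $w^0=w^1=h$. Hence
$$|v^0[y]|\le M_0|k|^2+2M|k||r|+Mr^2\le(M_0+1)|y|^2+Tr^2.$$
The triangle inequality for $\sqrt h$ gives $\sqrt{h[\nu]}\ge\sqrt\lambda-1\ge\sqrt\lambda/2$, and then $|r|\sqrt\lambda/2\le\sqrt{h[y]}+|y|$. Thus $Tr^2\le8(th[y]+|y|^2)$.

It follows that $\pm v^0\le2(M_0+9)w^t$. Also $\pm tv^1\le M_0tw^1\le M_0w^t$. So $p'=p+t\pi$ has the required properties. ∎

**Proof of Theorem 3.1.** The signature is constant on $K$. If the elements of $K$ are definite, take $\mathcal R=\{I\}$ or $\{-I\}$. Otherwise, after changing the signs of $K$ and $R$ if necessary, they have exactly one positive eigenvalue.

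There is a vector $e_0$ with $\xi[e_0]>0$ for all $\xi\in K$. Indeed, the positive eigenvalue is simple, hence differentiable. Let $\xi_0$ minimize it on a compact convex subset of $K$, with unit eigenvector $e$. The first order condition gives $\xi[e]\ge\xi_0[e]>0$ on that subset. Exhaust $K$ and take a limit $e_0$ of these vectors. Then $\xi[e_0]\ge0$ on $K$, and the inequality is strict because $K$ is open.

Let $\mathcal R$ consist of the maps which fix $e_0$ and equal $-I$ on a complementary hyperplane. Fix $B\in K$. Rescale $e_0$ and choose linear coordinates $x=(x_0,y)$ in which $e_0=(1,0)$ and $B[x]=x_0^2-|y|^2$. If $R\in\mathcal R$ has hyperplane $\{x_0=p\cdot y\}$, then
$$(S_R\xi)[x]=\xi[e_0]\,(x_0-p\cdot y)^2-\xi[(p\cdot y,y)].$$

If $\|v\|_B\le1$, then $a=v[e_0]$ satisfies $|a|\le1$. The form $v'=(v-aB)/2$ can be written $2x_0\,\ell\cdot y+q[y]$. Let $E$ be the set of all pairs $(\ell,q)$ obtained in this way. Since
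$$B\pm v'=(1\mp a/2)\Big(B\pm\frac{v}{2\mp a}\Big),$$
the forms $B\pm v'$ have at most one positive eigenvalue. Completing the square in $x_0$ gives (3.4) with $P=I$ and $d=n-1$. The set $E$ contains $(0,\kappa I)$ for some $\kappa>0$, so $w_p$ is positive definite at every good point.

Finally, $S_RB=g_p$ and $S_Rv=a\,g_p-2v'_p$. So an $M$-good $p$ gives a $(2M+1)$-adapted $R$. Conversely, by restriction to the hyperplane, an $M$-adapted $R$ gives a $\frac{M+1}2$-good $p$. Lemmas 3.3 and 3.4 prove the theorem with $M_1=6M_0+37$. ∎

We also record the size of an adapted involution. Suppose that $|B|\le1$, $\operatorname{dist}(B,\partial K)\ge d>0$, and $R\in\mathcal R$ is $M_1$-adapted to $B$. Then
$$S_RB\ge\frac{d}{2M_1}\,I,\qquad|R|\le\frac{2M_1}{d}.\tag{3.8}$$
To see this, write $x=x_++x_-$ with $Rx_\pm=\pm x_\pm$. Test (3.2) at $x_\pm$ with $v=x_\pm\otimes x_\pm$, using $\|v\|_B\le|v|/d$. This gives $\pm B[x_\pm]\ge d|x_\pm|^2/M_1$. Hence
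$$|x||Rx|\ge(S_RB)[x]=B[x_+]-B[x_-]\ge\frac d{2M_1}\big(|x|^2+|Rx|^2\big).$$

## 4. The lower bound inequality with a remainder

In this section we prove Theorem 2.3. The first three lemmas hold for all $n$ and $m$.

**Lemma 4.1.** *If $U\subset\mathbb T^n$ is open and $|U|\le1/2$, there is $\phi$ with $\|\phi\|_{W^{2,\infty}(\mathbb T^n)}\le C$ and $\Delta\phi=1$ in $U$.*

*Proof.* Consider the smooth fields $w:\mathbb T^n\to\mathbb S$ such that $\operatorname{div}\operatorname{div}w=\Delta f$ for some $f\in C_c^\infty(U)$. Such an $f$ is unique. The function $\Delta^{-1}\operatorname{div}\operatorname{div}w=f-\int f$ equals $-\int f$ on at least half of the torus. The weak type $(1,1)$ inequality for the operators $\partial_i\partial_j\Delta^{-1}$ (see [9]) gives $|\int f|\le C\|w\|_{L^1}$.

By the Hahn–Banach theorem there is $H$ with $|H|\le C$ and $\int H\cdot w=\int f$ for all such $w$. The case $f=0$ shows, by Fourier series, that $H=D^2\phi$ with $\phi$ periodic of mean zero. The case $w=fI$ shows that $\Delta\phi=1$ in $U$. ∎

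**Regular weights.** Let $A$ be open and of finite measure, and let $g$ be a positive definite matrix. Call the ellipsoid $\{x:g^{-1}[x-y]<r^2\}$ *$g$-heavy* if its intersection with $A$ has measure greater than $\omega_nr^n$. Let $O_g$ be the union of the $g$-heavy ellipsoids, and set
$$r_g(x)=\sup\big(r-g^{-1}[x-y]^{1/2}\big)_+,$$
the supremum being taken over these ellipsoids, with value $0$ if there are none. Then $O_g=\{r_g>0\}$ and $r_g\le C|A|^{1/n}$. If $\det g>1$, then $A\subset O_g$.

For $f\in C^1(O_g)$ put $D_gf=r_g\,g[\nabla f]^{1/2}$. A bounded positive Borel function $\eta$ on $\mathbb R^n$ is *$g$-regular* if it is $C^1$ on $O_g$ and $D_g\eta\le\eta$ there. If $g'\le\kappa^2g$ with $\kappa\le1$, the definitions give $r_{g'}\le r_g$, and so
$$O_{g'}\subset O_g,\qquad D_{g'}f\le\kappa\,D_gf.\tag{4.1}$$

**Lemma 4.2.** *There are constants $\lambda\ge31$ and $C_2$ with the following property. Let $\eta$ be $g$-regular and let $g'=g/\lambda^2$. Then there is $\psi\in W^{2,\infty}(\mathbb R^n)$, smooth in $O_{g'}$, such that $H=g^{1/2}D^2\psi\,g^{1/2}$ satisfies*
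$$|H|\le C_2\eta\ \text{ a.e.},\qquad g[\nabla\psi]^{1/2}\le C_2|A|^{1/n}\sup\eta,$$
$$\operatorname{tr}H\ge\eta\quad\text{and}\quad D_{g'}H_{ij}\le C_2\eta\qquad\text{in }O_{g'}.$$

*Proof.* Use $g^{-1/2}x$ as the variable, so that $H$ becomes $D^2\psi$. The $g$-heavy ellipsoids become the balls in which $A$ has density greater than $\vartheta=(\det g)^{-1/2}$. The $g'$-heavy ones become the balls in which the density exceeds $\lambda^n\vartheta$. The function $r_g$ is 1-Lipschitz. Writing $O'=O_{g'}$, we have
$$D_{g'}f\le\operatorname{dist}(\cdot,\partial O')\,|\nabla f|.$$

By Vitali's lemma, cover $O_g$ by balls $B_i=B(x_i,r_i)$ with $r_i=r_g(x_i)/20$ and with the balls $\frac15B_i$ disjoint. On $4B_i$ we have $16r_i\le r_g\le24r_i$. So the balls $4B_i$ lie in $O_g$, are locally finite there, and have bounded overlap. Moreover $\frac12\le\eta/\eta(x_i)\le2$ on $4B_i$.

Suppose that a $g'$-heavy ball $B(y,t)$ meets $4B_i$. Then $B(y,\lambda t)$ is $g$-heavy, so $(\lambda-1)t\le24r_i$ and $B(y,t)\subset6B_i$. The ball $21B_i$ is not $g$-heavy. Another application of Vitali's lemma gives
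$$|O'\cap4B_i|\le\frac{5^n}{\lambda^n\vartheta}\,|A\cap6B_i|\le C\lambda^{-n}r_i^n.$$

Given a small $\kappa>0$, choose $\lambda$ so that the right side is at most $\frac12(\kappa r_i)^n$. Project $O'\cap4B_i$ to the torus of side $\kappa r_i$ and apply Lemma 4.1. We obtain $\phi_i$ with
$$\Delta\phi_i=1\ \text{ in }O'\cap4B_i,\qquad|D^k\phi_i|\le C(\kappa r_i)^{2-k}\quad(k=0,1,2).$$
Let $\chi_i$ be a standard cutoff, equal to 1 on $B_i$ and supported in $2B_i$. Set
$$\psi=4\sum_i\eta(x_i)\,\chi_i\phi_i .$$
Bounded overlap gives $\psi\in W^{2,\infty}$ and the bounds on $H$ and $\nabla\psi$. In $O'$ we have $\Delta\psi\ge(2-C\kappa)\eta$. We fix $\kappa$, and then $\lambda$, so that this is at least $\eta$.

If $x\in O'\cap2B_i$, the measure bound forces $\operatorname{dist}(x,\partial O')\le r_i$. Since $D^2\phi_i$ is bounded and harmonic in $O'\cap4B_i$, we get $|D^3(\chi_i\phi_i)(x)|\le C/\operatorname{dist}(x,\partial O')$. This proves the last estimate. ∎

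**One step of the iteration.** Take the data of Theorem 2.3, with $\|\sigma\|_{L^1}=1$ and $\delta>0$. Let $h=G(\sigma)$ on $A$ and $h=G(\sigma)_+$ elsewhere. Then
$$G(\sigma)\le h,\qquad|h|\le|\sigma|,\qquad\int h=-\delta,\qquad h\ge0\ \text{ outside }A.$$
We use only these properties. We may therefore replace $A$ by an open set containing it, of at most twice its measure.

A *weight* is a bounded positive Borel function $\eta$ with $\int\eta|\sigma|=1$. Its *state* is the pair
$$B=\int\eta\,\sigma,\qquad d=-\int\eta\,h.$$
We have $|B|\le1$ and $d\le1$, and Jensen's inequality gives $G(B)\le-d$. The weight $\eta_0=1$ has $d=\delta$ and is $g$-regular for every $g$.

**Lemma 4.3.** *There is $c_2>0$ with the following property. Let $\eta$ be a weight with state $(B,d)$, $d>0$. Let $R$ be $M$-adapted to $B$ for some norm, with $M\ge1$, and put $g=S_RB$. Assume that $\eta$ is $g$-regular and that*
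$$g\ge2\lambda^2I,\qquad4C_2\,|R|\,s\,\sup\eta\le1.\tag{4.2}$$
*Then for $0<\tau\le c_2/M$ there are $v\in V$ and $a\in\mathbb R$ with $\max(\|v\|,|a|)=\tau$, and two $(g/\lambda^2)$-regular weights $\eta_\pm\le2\eta$ with states $(B\pm v,(1\pm a)d)$.*

*Proof.* Put $g'=g/\lambda^2$ and $O'=O_{g'}$, so that $A\subset O'$. For $|f|\le\eta$ define
$$v(f)=\int f\,(\sigma-|\sigma|B),\qquad a(f)=-\frac1d\int f\,(h+d|\sigma|).$$
We look for $f$ such that
$$|f|\le\eta,\qquad D_{g'}f\le\eta\ \text{ in }O',\qquad\max(\|v(f)\|,|a(f)|)\ge c/M.\tag{4.3}$$

Let $\kappa=\int_{\mathbb R^n\setminus O'}\eta|\sigma|$. Suppose first that $\kappa\ge1/(2+2nC_2)$. Take $f=\eta\,1_{\mathbb R^n\setminus O'}$. Since $h\ge0$ outside $O'$, we have $|a(f)|\ge\kappa$.

Otherwise take $\psi$ and $H$ from Lemma 4.2. Then
$$\int|\sigma|\operatorname{tr}H\ge1-\kappa-nC_2\kappa\ge\tfrac12.$$
Put $T\xi=g^{-1/2}(S_R\xi)g^{-1/2}$. Then $TB=I$, and the entries of $T\xi$ are bounded by $M\|\xi\|$. By (3.1) and (4.2), $|\int T\sigma\cdot H|\le1/4$. Therefore
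$$\sum_{i,j}\big(Tv(H_{ij})\big)_{ij}=\int T\sigma\cdot H-\int|\sigma|\operatorname{tr}H\le-\tfrac14,$$
where $v(\cdot)$ is extended by linearity. So one of the functions $H_{ij}/C_2$ satisfies (4.3).

For $|t|\le1/8$ set $\eta_t=\eta+t\big(f-\eta\int f|\sigma|\big)$. This is a weight between $\frac34\eta$ and $\frac54\eta$, with state $\big(B+tv(f),(1+ta(f))d\big)$. By (4.1),
$$D_{g'}\eta_t\le\Big(\frac9{8\lambda}+\frac18\Big)\eta\le\eta_t.$$
Take the two values of $t$ for which $|t|\max(\|v(f)\|,|a(f)|)=\tau$. ∎

**Proof of Theorem 2.3 i).** By homogeneity we keep the normalization above. The set
$$K=\{\xi:\ G(\xi)<0,\ |\xi|<2\}$$
is open, convex and bounded, and consists of invertible matrices. Every state with $d>0$ has $B\in K$ and $\operatorname{dist}(B,\partial K)\ge d$. Let $N=\dim\mathbb S$ and define the potential
$$\Pi(B,d)=d^{N+3}\,|K_B^\circ|/\omega_N.$$
Since $K-B$ lies between the balls of radii $d$ and $3$,
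$$3^{-N}d^{N+3}\le\Pi(B,d)\le d^3\le1.\tag{4.4}$$

*Each step increases the potential by a fixed factor.* By (3.3) and a change of variables,
$$\frac{\Pi(B+v,(1+a)d)}{\Pi(B,d)}=\frac1{|K_B^\circ|}\int_{K^\circ_B}\Phi(a,z\cdot v)\,dz,\qquad\Phi(a,b)=\frac{(1+a)^{N+3}}{(1-b)^{N+1}}.$$
The Hessian of $\Phi$ at $0$ has positive diagonal and determinant $(N+1)(N+3)$. Hence, near $0$,
$$\Phi(a,b)+\Phi(-a,-b)\ge2+c(a^2+b^2).$$
Let $z_0\in K_B^\circ$ satisfy $|z_0\cdot v|=\|v\|_B$. Then $|z\cdot v|\ge\frac12\|v\|_B$ on $\frac34z_0+\frac14K^\circ_B$, a subset of $K_B^\circ$ of relative measure $4^{-N}$.

Fix a sufficiently small absolute constant $\tau\le\min(c_2,\frac12)/M_1$. Whenever $\max(\|v\|_B,|a|)=\tau$, one of the two signs gives
$$\Pi(B\pm v,(1\pm a)d)\ge(1+c_3)\,\Pi(B,d).\tag{4.5}$$

*Each step costs a fixed factor in $g$.* Let $R\in\mathcal R$ be $M_1$-adapted to $B$, and let $B'=B\pm v$ with $\|v\|_B\le\tau$. Then $\frac12S_RB\le S_RB'\le\frac32S_RB$. By (3.3), $\|\cdot\|_B\le\frac32\|\cdot\|_{B'}$. So $R$ is $3M_1$-adapted to $B'$. Theorem 3.1 gives $R'\in\mathcal R$, $M_1$-adapted to $B'$, with
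$$S_{R'}B'\le2C_1S_RB.\tag{4.6}$$

*Conclusion.* Let $k_*$ be the least integer with $(1+c_3)^{k_*}>3^N\delta^{-N-3}$. Then $k_*\le C\log(2/\delta)$. Set
$$d_*=(3^{-N}\delta^{N+3})^{1/3},\qquad\gamma_k=\frac{4M_1\lambda^2}{d_*}\,(2C_1\lambda^2)^{k_*-k}.$$
Suppose that
$$4C_2\,\frac{2M_1\gamma_0}{d_*}\,2^{k_*}\,s\le1.\tag{4.7}$$
We construct, for $0\le k\le k_*$, weights $\eta_k\le2^k$ with states $(B_k,d_k)$ and matrices $R_k\in\mathcal R$ such that:

- $d_k>0$ and $\Pi(B_k,d_k)\ge(1+c_3)^kd_*^3$;
- $R_k$ is $M_1$-adapted to $B_k$;
- $\eta_k$ is $g_k$-regular, where $g_k=\gamma_kS_{R_k}B_k$.

For $k=0$, take $\eta_0=1$ and use (4.4) and Theorem 3.1 i).

At stage $k<k_*$, (4.4) gives $d_k\ge d_*$. By (3.8) and (4.7), the hypotheses (4.2) hold for the matrix $\gamma_kR_k$. Lemma 4.3 and (4.5) provide $\eta_{k+1}$. Then (4.6) provides $R_{k+1}$ with $g_{k+1}\le g_k/\lambda^2$. By (4.1), $\eta_{k+1}$ is $g_{k+1}$-regular.

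At $k=k_*$ we get $\Pi>1$, which contradicts (4.4). So (4.7) fails, and therefore $s\ge(\delta/2)^C$. This is (2.2). ∎

**Proof of Theorem 2.3 ii).** A state with $d>0$ satisfies $\operatorname{dist}(B,\Lambda)\ge d$. Comparing $B$ with its compression to each hyperplane gives $Q=\sum_i(B^i)^2\ge\frac12d^2I$. The tuple $R^i=B^iQ^{-1}$ has $S_RB=I$ and $|R|\le2/d$. It is thus 2-adapted to $B$ for the norm $|v|/d$.

Use Lemma 4.3 with a fixed small $\tau$ and the potential $\Pi=|B|^2+d^2+4d/\delta$. Initially $\Pi\ge4$, and always $\Pi\le6/\delta$. As long as $\Pi\ge4$, we have $d\ge\delta\Pi/8\ge\delta/2$. One of the two signs increases $\Pi$ by at least $\tau^2d^2\ge c\,\delta^2\Pi^2$, and so decreases $1/\Pi$ by at least $c\,\delta^2$.

It is therefore impossible to perform $k_*=\lceil C/\delta^2\rceil$ steps. At step $k$ we multiply $R$ by $2\lambda^{2(k_*-k)}$. Then (4.2) holds for all $k<k_*$ unless $s\ge\exp(-C/\delta^2)$. ∎

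## 5. Structures for which the convergence is slow

It remains to prove the lower bounds in Theorem 2.2. We use two elementary constructions.

**Lemma 5.1.** *Let $\tau(x,y)$ be a continuous $V$-valued field on $\mathbb T^n\times\mathbb T^n$, divergence free and of mean zero in $y$. There are smooth divergence free fields $\tau_j$ with $\tau_j(x)-\tau(x,jx)\to0$ uniformly as $j\to\infty$.*

*Proof.* Fejér approximation reduces the claim to a single term $\xi e^{2\pi i(k\cdot x+l\cdot y)}$ with $l\ne0$ and $\xi l=0$. Replace $\xi$ by $P_j\xi P_j$, where $P_j$ is the orthogonal projection onto $(k+jl)^\perp$. Then $P_j\xi P_j\to\xi$. ∎

**Lemma 5.2.** *Let $\xi_i\in\Lambda$ be finitely many elements with null vectors $\zeta_i\in\mathbb Z^n\setminus\{0\}$. Let $r_i\in C(\mathbb T^n)$ and $\kappa>0$. There are continuous functions $r_i'$ and a continuous field $z$ such that $\sum(r_i'-r_i)\xi_i+z$ is divergence free and*
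$$|r'_i|\le2(1+|r_i|),\qquad\int|r_i'|\le\int|r_i|+\kappa,\qquad|z|\le\kappa.$$
*All of them vanish outside a set of measure at most $\sum\int|r_i|+\kappa$. If $r_i\ge0$, then $r_i'\ge0$.*

*Proof.* For $0<w\le1$, let $\chi_w$ be the 1-periodic tent function of mean 1 whose support has length $w$. Put $w_i=\min(1,|r_i|+\kappa')$ with $\kappa'>0$ small, and
$$r_i'(x)=r_i(x)\,\chi_{w_i(x)}(j\zeta_i\cdot x).$$
For large $j$, these functions satisfy the required bounds with $\kappa/2$ in place of $\kappa$. By Lemma 5.1, the field $\sum(r'_i-r_i)\xi_i$ becomes divergence free after adding a continuous field $z_1$, which can be made uniformly as small as we wish.

Expand $z_1$ in a basis of $V$ made of elements with integer null vectors. Repeat the construction on $z_1$ with a small constant width, leaving an error $z_2$, and continue. Choose the widths in advance, with small sum. Make each error small enough compared with the width used on it. The concentrated pieces then sum uniformly to the required $z$. ∎

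**One load case.** For small $b>0$, take a continuous periodic $f$ with $0\le f\le1$, equal to 1 on $[-b,b]$ and supported in $[-2b,2b]$ modulo $\mathbb Z$. The field of crossing bars
$$\sigma_0=b\sum_i\Big(\prod_{l\ne i}f(x_l)\Big)e_i\otimes e_i$$
is divergence free, and $\int|\sigma_0|\le Cb^n$. Apply Lemma 5.2 to the part $(1-\prod_lf(x_l))\sigma_0$.

We obtain a divergence free $\sigma$ with $|\sigma|\le C$, vanishing outside a set of measure $Cb^n$. Up to an arbitrarily small uniform error, $\sigma\ge0$ everywhere and $\sigma\ge bI$ on $[-b,b]^n$. Minus the least eigenvalue is a 1-Lipschitz barrier. By Lemma 2.1, $\Delta_{n,1}(Cb^n)\ge cb$. This completes the proof of Theorem 2.2 i).

**Two load cases in dimension three.** Identify $V=\mathbb S^2$ with the complex symmetric $3\times3$ matrices. Then $\Lambda$ consists of those with a real null vector. For complex $u,v,h,p$ set
$$\Xi(u,v,h,p)=\begin{pmatrix}h&p&-v\\p&-v&u\\-v&u&0\end{pmatrix}.$$
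For real $s,t$, the matrix $Y(s,t)=\Xi(1,s,2st-s^3,s^2-t)$ annihilates $(1,s,t)$.

Let $k$ be a large integer and let $\varepsilon=k^{-7}$. Let $\mathcal N$ be the space of all matrices $\Xi(u,v,h,0)$, and define
$$\|\xi\|=|\xi|+\varepsilon^{-1}\operatorname{dist}(\xi,\mathcal N),\qquad B=\Xi(1,0,0,i\varepsilon).$$
Let $X(\xi)$ be the real $4\times3$ matrix formed by the real and imaginary parts of the last two rows of $\xi$. All constants below are independent of $k$.

**Lemma 5.3.** *There is $c_0>0$ such that, for large $k$, $\|\xi-B\|\le c_0$ implies $|X(\xi)\zeta|\ge c_0\varepsilon|\zeta|$ for all $\zeta\in\mathbb R^3$.*

*Proof.* We have $|\xi-\Xi(u,v,h,i\varepsilon)|\le c_0\varepsilon$ with $|u-1|+|v|\le Cc_0$. Suppose that the conclusion fails for some $\zeta$. If $c_0$ and $\varepsilon$ are small, $\zeta$ is nearly parallel to $e_1$, so we may write $\zeta=(1,s,t)$ with $|s|,|t|\le1$. The last two rows give
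$$|v-su|\le4c_0\varepsilon,\qquad|i\varepsilon-sv+tu|\le4c_0\varepsilon.$$
Hence $|i\varepsilon-(s^2-t)u|\le8c_0\varepsilon$. For small $c_0$ this is impossible, because $s^2-t$ is real and $u$ is close to 1. ∎

It follows that
$$G(\xi)=\inf_{\mu\in\mathbb R}\big\{c_0^{-1}\|\xi-\mu B\|-\mu\big\}\tag{5.1}$$
is nonnegative on $\Lambda$. It is therefore a barrier, with Lipschitz constant at most $C/\varepsilon$.

Thus no plane wave has amplitude close to $B$ in our norm. The next lemma shows that a superposition of plane waves can nevertheless oscillate along $B$ with a small error in $L^1$.

**Lemma 5.4.** *For large $k$ there is a continuous divergence free field on $\mathbb T^3$, of mean zero, of the form $fB+\varrho$. Here $f$ is real and continuous, $|f|\le\frac12$, $\int f=0$, and*
$$\int f^2\ge ck^{-1/3},\qquad\int\|\varrho\|\le Ck^{-2/3},\qquad|\varrho|\le Ck^3.$$

*Proof.* For integers $a,b$ put
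$$\varphi_{ab}(y)=\Big(1-\frac{|a|}{2k}\Big)_+\Big(1-\frac{|b|}{2k^2}\Big)_+\cos2\pi\big(k^4y_1+k^2ay_2+by_3\big).$$
The frequency is parallel to $(1,s,t)$ with $s=a/k^2$ and $t=b/k^4$, so that $s^2-t=(a^2-b)/k^4$. Set
$$W=\sum_{a,b}\varphi_{ab},\qquad Z=\sum_a\varphi_{a,a^2}.$$
The function $W$ is a cosine times a product of two Fejér kernels. Hence $\int|W|\le1$ and $|W|\le4k^3$.

By orthogonality, $\int Z^2\ge ck$. Also $\int Z^4\le Ck^2$. Indeed, $Z$ is the real part of an exponential sum, and the numbers $a+a'$ and $a^2+a'^2$ determine the pair $\{a,a'\}$.

The field
$$\tau=\sum_{b=a^2}Y(s,t)\,\varphi_{ab}-i\varepsilon\sum_{b\ne a^2}\frac{Y(s,t)}{s^2-t}\,\varphi_{ab}$$
is divergence free and has mean zero. Its $p$-entry is $i\varepsilon(Z-W)$. The second term is bounded by $C\varepsilon k^4k^3=C$. The first sum has $O(k)$ terms, each with $|s|\le2/k$, and its $u$-entry is $Z$. Therefore
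$$\tau-ZB=\Xi(u,v,h,-i\varepsilon W)\qquad\text{with }|u|+|v|+|h|\le C.$$
In particular $\|\tau-ZB\|\le C(1+|W|)$.

Put $f_0=k^{-2/3}Z$, so that $\int f_0^2\ge ck^{-1/3}$ and $\int f_0^4\le Ck^{-2/3}$. Let $f$ be the truncation of $f_0$ at $\pm\frac12$. A translation in $y_1$ changes the sign of $f$, so $\int f=0$. Pointwise, $|f_0-f|\le8f_0^4$ and $f^2\ge f_0^2-4f_0^4$. The field $k^{-2/3}\tau=fB+\varrho$ has the required properties. ∎

**Proof of the lower bound in Theorem 2.2 ii).** Let $\theta$ be small and take $k=\lceil\log^4(1/\theta)\rceil$. Put
$$q(t)=t(1-t),\qquad\mathcal H(t)=-t\log t-(1-t)\log(1-t).$$
We construct continuous divergence free fields $\sigma_l=\mu_lB+r_l$ for $0\le l\le k$, starting from $\mu_0=\theta$ and $r_0=0$. Apply Lemma 5.1 to $q(\mu_l(x))\,(fB+\varrho)(y)$. This allows us to take
$$\mu_{l+1}=\mu_l+q(\mu_l)f(j\,\cdot),\qquad r_{l+1}=r_l+q(\mu_l)\varrho(j\,\cdot)+o(1),$$
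where the error tends to zero uniformly as $j\to\infty$.

Since $|f|\le\frac12$, we have $0<\mu_{l+1}<1$, and $q\le\frac94q(\mu_l)$ between $\mu_l$ and $\mu_{l+1}$. As $\mathcal H''=-1/q$, Taylor's formula gives
$$\mathcal H(\mu_{l+1})\le\mathcal H(\mu_l)+\mathcal H'(\mu_l)q(\mu_l)f(j\,\cdot)-\tfrac29q(\mu_l)f(j\,\cdot)^2.$$
Choosing $j$ large at each step, we obtain $|\int\mu_l-\theta|\le\theta^2$, $|r_l|\le Ck^4$, and
$$\int\mathcal H(\mu_{l+1})\le\int\mathcal H(\mu_l)-ck^{-1/3}\int q(\mu_l),$$
$$\int\|r_{l+1}\|\le\int\|r_l\|+Ck^{-2/3}\int q(\mu_l).$$
Now $\mathcal H\ge0$ and $\mathcal H(\theta)\le Ck^{1/4}\theta$. Hence $\sum_{l<k}\int q(\mu_l)\le Ck^{7/12}\theta$. For some $l<k$ we therefore have
$$\int q(\mu_l)\le Ck^{-5/12}\theta,\qquad\int\|r_l\|\le Ck^{-1/12}\theta.$$

Put $\mu=(2\mu_l-1)_+$. Then $|\mu_l-\mu|\le2q(\mu_l)$ and $|\{\mu>0\}|\le3\theta$. So $\sigma_l=\mu B+r$, where, as $\theta\to0$,
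$$\int\mu=\theta+o(\theta),\qquad\int\|r\|=o(\theta),\qquad|r|\le Ck^4.\tag{5.2}$$

We next concentrate $r$. The six matrices $Y(s,s^2)$ and $iY(s,s^2)$, for $s=0,1,2$, form a real basis of $\mathcal N$ and have integer null vectors. Complete them to a fixed basis $\{\xi_i\}$ of $V$ with the same property. Uniformly in $\varepsilon$,
$$\sum|t_i|\,\|\xi_i\|\le C\,\Big\|\sum t_i\xi_i\Big\|.$$
By Lemma 5.2 we may thus replace $r$ by a field with the same divergence, which still satisfies (5.2) and vanishes outside a set of measure $\theta$.

The resulting field $\sigma=\mu B+r$ is divergence free and vanishes outside a set of measure $4\theta$. By (5.1) and (5.2), $\int G(\sigma)\le-\theta/2$. Divide $\sigma$ by $Ck^4$ and $G$ by $Ck^7$. Lemma 2.1 gives
$$\Delta_{3,2}(4\theta)\ge ck^{-11}.$$

Now let $n\ge7$ and $m=1$. Add zero rows to $X(\xi)$ to make it an $(n-3)\times3$ matrix, and set
$$J\xi=\begin{pmatrix}0&X(\xi)^T\\X(\xi)&0\end{pmatrix},\qquad\hat B=JB-\begin{pmatrix}0&0\\0&I_{n-3}\end{pmatrix}.$$
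The field $\hat\sigma=\mu\hat B+Jr$ depends only on $x_1,x_2,x_3$. It is symmetric and divergence free on $\mathbb T^n$, and it vanishes outside a set of measure $4\theta$.

For $\|w\|\le c_0$, the Schur complement of the lower block of $\hat B+Jw$ is $X(B+w)^TX(B+w)$. By Lemma 5.3, the inverse of $\hat B+Jw$ has norm at most $C\varepsilon^{-2}$. So $\hat B+Jw+z$ is invertible whenever $|z|\le\varepsilon^3$ and $k$ is large. Consequently
$$\hat G(\xi)=\inf\big\{c_0^{-1}\|w\|+\varepsilon^{-3}|z|-t:\ \xi=t\hat B+Jw+z\big\}$$
is nonnegative on singular matrices. It is a barrier with Lipschitz constant at most $k^{21}$, and $\int\hat G(\hat\sigma)\le-\theta/2$. Thus
$$\Delta_{n,1}(4\theta)\ge ck^{-25}\ge c\,\big(\log(1/\theta)\big)^{-100}.$$

In both cases, additional loads can be taken equal to zero and ignored by the barrier. This completes the proof of Theorem 2.2. ∎
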